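\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lim}{\mathop{\overline{\mathrm{Lim}}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}

\title{On near optimality of average control generating families\\ for long run average problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitsgory, Manic and Rossomakhine showed that dual solutions of semi-infinite linear programs yield near optimal controls for singularly perturbed problems with long run average cost. Their main theorem assumes a unique optimal measure, generated by a trajectory in its support, and feedbacks that are uniformly regular along this trajectory and have uniformly convergent time averages. We deduce the theorem from two short lemmas, without atomic representations of optimal measures. We then derive their companion theorem, on weakly coupled dissipative systems with piecewise continuous averaged controls, from one Lyapunov inequality. Three regularity conditions that the original proofs use tacitly are stated explicitly, and examples show that none of them can be omitted.
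\end{abstract}

\noindent\textbf{Key words.} Singular perturbations, averaging, occupational measures, linear programming duality

\noindent\textbf{AMS subject classifications.} 34E15, 34C29, 93C70

\section{Introduction and preliminaries}

Optimal control of singularly perturbed (SP) systems has a large literature, the classical part of which sets the small parameter to zero (see \cite{KKO}). When fast oscillations of the control improve the cost, the right limit is instead an averaged problem whose controls are occupational measures of the fast motion (see, e.g., \cite{AG}, \cite{G92}, \cite{GN}). Long run average problems can, in turn, be written as linear programming (LP) problems over measures (see \cite{FGL}, \cite{GR06}).

Gaitsgory and Rossomakhine \cite{GR15} combined these ideas and introduced average control generating (ACG) families, mostly for discounted problems (see also \cite{GR16}). Long run average criteria were treated by Gaitsgory, Manic and Rossomakhine \cite{GMR}. They keep finitely many constraints of the averaged LP problem and define a feedback from the solutions of two dual problems. Their main result, Theorem 5.8, says that this feedback gives a near optimal ACG family, under assumptions of uniqueness, uniform regularity and uniform convergence of time averages. Their Theorem 6.3 turns the family into a control of the SP system, provided the system is weakly coupled and dissipative and the averaged control is piecewise continuous. We give short proofs of both theorems.

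The proof of the main theorem in \cite{GMR} extends a scheme developed for one time scale in \cite{GRT} and \cite{GM}. It starts from an optimal measure with finitely many atoms. Each atom involves another measure, which is replaced by a finitely supported one. On both levels, optimality relations are derived for the atoms, and the atoms are shown to approach the optimal trajectory. Several of these steps are referred to \cite{GR15}. Separate convergence proofs for the fast and the slow motion follow.

Our proof consists of two lemmas. The first replaces the whole atomic construction: integrating one bump function against an arbitrary optimal measure locates a point where the dual inequality is an equality. The second passes from convergence of feedbacks to convergence of occupational measures. It serves both time scales, because its conclusion for the fast motion is its hypothesis for the slow motion. For the companion theorem, one Lyapunov inequality replaces the intermediate systems and restarting arguments of \cite[Section 8]{GMR}, and the lower bound for the SP problem comes directly from the dual inequality. No result of \cite{GMR} or \cite{GR15} is used.

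The construction, and the plan of following complementary slackness by Gronwall's inequality and an interchange of limits, belong to the papers just cited. Complementary slackness on supports is standard, and is applied to feedback convergence in a discrete time setting in \cite[Appendix B]{POMDP}. Our lower bound uses the perturbed test function idea of Evans \cite{Evans} (see \cite{AB} for its use in SP control).

There are six sections and an appendix. Section \ref{S2} describes the problems. Sections \ref{S3} and \ref{S4} state the two results (Theorems \ref{T1} and \ref{T2}), and Sections \ref{S5} and \ref{S6} prove them. Remarks \ref{R1} and \ref{R2} identify three conditions that are used in the proofs of \cite{GMR} but not displayed in its statements. The appendix, on which the proofs do not depend, shows that they are needed.

We close the introduction by fixing notation. For a compact metric space $X$, let $\PP(X)$ be the compact space of Borel probability measures on $X$, with a metric $\rho$ for weak$^*$ convergence, and write $\pi(h)=\int h\,d\pi$. A measurable function $x:[0,\infty)\to X$ \emph{generates} $\pi\in\PP(X)$ if
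\[
\lim_{S\to\infty}\frac1S\int_0^S h(x(s))\,ds=\pi(h)\qquad\forall h\in C(X).
\]
A family of functions generates its measures \emph{uniformly} if, for each $h$, this limit is uniform over the family.

The letter $k$ stands for a pair $(N,M)$ of positive integers. We put
\[
\Lim q_k=\limsup_{N\to\infty}\,\limsup_{M\to\infty}\,q_{(N,M)},
\]
and $x_k\to x$ means $\Lim\dist(x_k,x)=0$. The operation $\Lim$ is subadditive. By Fatou's lemma, applied twice, $\Lim\int_0^Sq_k\,ds\le\int_0^S\Lim q_k\,ds$ for uniformly bounded measurable $q_k$.

We use the minimax theorem \cite{Sion} in the following form. If $\ell:\PP(X)\times\R^M\to\R$ is continuous and affine in each variable, then $\sup_\omega\min_\pi\ell(\pi,\omega)=\min_\pi\sup_\omega\ell(\pi,\omega)$.

\section{The SP and averaged problems; approximating LP problems and their duals}\label{S2}

Let $U$ be a compact metric space with metric $d$, and let $Y\subset\R^m$ and $Z\subset\R^n$ be compact. The SP system is
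\begin{equation}\label{SP}
\epsilon y'=f(u,y,z),\qquad z'=g(u,y,z),
\end{equation}
where $f$ and $g$ are continuous, and Lipschitz in $(y,z)$. A measurable control with a solution of (\ref{SP}) is \emph{admissible} if $(u,y,z)$ stays in $U\times Y\times Z$. Given a continuous cost $G$, put
\[
V^*(\epsilon)=\inf\,\liminf_{T\to\infty}\frac1T\int_0^TG(u,y,z)\,dt,
\]
with the infimum over all admissible triplets.

The \emph{associated system} is $y'=f(u,y,z)$ with $z$ frozen. Its admissible pairs are those that stay in $U\times Y$. The derivative of a bounded function has zero long run average, so the measures generated by these pairs lie in
\[
W(z)=\{\mu\in\PP(U\times Y):\ \mu(\nabla\phi^Tf(\cdot,\cdot,z))=0\ \ \forall\phi\in C^1(\R^m)\}.
\]
Let $F=\{(\mu,z):z\in Z,\ \mu\in W(z)\}$. For a function $h(u,y,z)$, put
\[
\tilde h(\mu,z)=\int h(u,y,z)\,\mu(du,dy).
\]
If $h$ is continuous, so is $\tilde h$. The \emph{averaged system} is $z'=\tilde g(\mu,z)$, and its admissible pairs are those with $(\mu(t),z(t))\in F$ almost everywhere. All three systems are assumed viable in their constraint sets. The value of the averaged problem is
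\[
\tilde V^*=\inf\,\liminf_{T\to\infty}\frac1T\int_0^T\tilde G(\mu,z)\,dt,
\]
with the infimum over admissible pairs. Its LP counterpart is
\begin{equation}\label{LP}
\tilde G^*=\min\{p(\tilde G):\ p\in\PP(F),\ \ p(\nabla\psi^T\tilde g)=0\ \ \forall\psi\in C^1(\R^n)\}.
\end{equation}
For the reason just given, a measure generated by an admissible pair of the averaged system is feasible in (\ref{LP}).

\begin{Definition}
Let $(u_z(\cdot),y_z(\cdot))$, $z\in Z$, be admissible pairs of the associated system that uniformly generate measures $\mu(z)$ depending measurably on $z$. They form an \emph{ACG family} if the equation $z'=\tilde g(\mu(z),z)$, with its given initial state, has a unique solution, this solution stays in $Z$, and the \emph{averaged pair} $(\mu(z(\cdot)),z(\cdot))$ generates a measure $\lambda\in\PP(F)$. The family is \emph{$\beta$-near optimal} if $\lambda(\tilde G)\le\tilde V^*+\beta$.
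\end{Definition}

Fix sequences $\psi_i\in C^1(\R^n)$ and $\phi_i\in C^1(\R^m)$ whose linear combinations approximate every $C^1$ function, together with its gradient, uniformly on $Z$ and on $Y$ respectively. Define $W_M(z)$ and $F_M$ like $W(z)$ and $F$, using only $\phi_1,\dots,\phi_M$. The approximating problem with index $k=(N,M)$ is
\begin{equation}\label{LPk}
\tilde G_k=\min\{p(\tilde G):\ p\in\PP(F_M),\ \ p(\nabla\psi_i^T\tilde g)=0,\ \ i=1,\dots,N\}.
\end{equation}
The minimum is attained by compactness, and $\tilde G_k\le\tilde G^*$.

A \emph{solution of the averaged dual problem} is a function $\zeta_k\in\mathrm{span}\{\psi_1,\dots,\psi_N\}$ such that
\begin{equation}\label{dual1}
\tilde G+\nabla\zeta_k^T\tilde g\ge\tilde G_k\quad\text{on }F_M.
\end{equation}
A \emph{solution of the associated dual problem} at $z\in Z$ is a maximizer $\eta_{k,z}$ in
\begin{equation}\label{dual2}
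\sup_{\eta\in\mathrm{span}\{\phi_1,\dots,\phi_M\}}\ \min_{(u,y)\in U\times Y}\{G(u,y,z)+\nabla\zeta_k(z)^Tg(u,y,z)+\nabla\eta(y)^Tf(u,y,z)\}.
\end{equation}

\section{Near optimal ACG families}\label{S3}

As in \cite[Section 5]{GMR}, suppose that $\zeta_k$ and $\eta_{k,z}$ exist for all $k$ and all $z\in Z$. Put
\[
H_k(u,y,z)=G(u,y,z)+\nabla\zeta_k(z)^Tg(u,y,z)+\nabla\eta_{k,z}(y)^Tf(u,y,z).
\]
Let $u_k(y,z)$ minimize $H_k(\cdot,y,z)$ over $U$, and suppose that the closed loop system
\begin{equation}\label{CL}
y'=f(u_k(y,z),y,z),\qquad y(0)\in Y,
\end{equation}
has a unique solution, which stays in $Y$. Below, balls are taken relative to $Y$ or $Z$. The balls, the constant $L$ and the modulus $\kappa$ do not depend on $k$.

\begin{Assumption}\label{A1}
(i) Problem (\ref{LP}) has a unique solution $p^*$, and $\tilde V^*=\tilde G^*$.

(ii) The averaged problem has an optimal pair $(\mu^*(\cdot),z^*(\cdot))$ that generates a measure.

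(iii) $(\mu^*(t),z^*(t))\in\supp p^*$ for almost all $t$.
\end{Assumption}

\begin{Assumption}\label{A2}
For almost all $t$, the measure $\mu^*(t)$ is generated by an admissible pair $(u_t^*(\cdot),y_t^*(\cdot))$ of the associated system with $z=z^*(t)$, and $(u_t^*(\tau),y_t^*(\tau))\in\supp\mu^*(t)$ for almost all $\tau$.
\end{Assumption}

\begin{Assumption}\label{A3}
(i) The solutions of (\ref{CL}), with their controls, form an ACG family. Its measures $\mu_k(z)$ are the same for all initial states near the curves $y^*_t(\cdot)$, and are generated uniformly in $k$ and $z$.

(ii) For all initial states near the curve $z^*(\cdot)$, the averaged pair of this family generates the same measure $\lambda_k$, uniformly in $k$.
\end{Assumption}

Let $z_k(\cdot)$ solve $z'=\tilde g(\mu_k(z),z)$ with $z(0)=z^*(0)$. Let $y_{k,t}(\cdot)$ solve (\ref{CL}) with $z=z^*(t)$ and $y(0)=y_t^*(0)$.

\begin{Assumption}\label{A4}
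For almost all $t$ there is an open ball $Q_t$ centered at $z^*(t)$ such that:

(i) on $Q_t$, the map $z\mapsto\mu_k(z)$ has modulus of continuity $\kappa$, and the map $z\mapsto\tilde g(\mu_k(z),z)$ is $L$-Lipschitz;

(ii) $\meas\{t\le T:z_k(t)\notin Q_t\}\to0$ for every $T$.
\end{Assumption}

\begin{Assumption}\label{A5}
For almost all $t$ and almost all $\tau$ there is an open ball $B_{t,\tau}$ centered at $y_t^*(\tau)$ such that:

(i) on $B_{t,\tau}\times Q_t$, the minimizer $u_k(y,z)$ is unique and $L$-Lipschitz;

(ii) $\meas\{\tau\le S:y_{k,t}(\tau)\notin B_{t,\tau}\}\to0$ for every $S$;

(iii) for $z=z^*(t)$, the right-hand side of (\ref{CL}) is $L$-Lipschitz on $B_{t,\tau}$.
\end{Assumption}

\begin{Theorem}[{\cite[Theorem 5.8]{GMR}}]\label{T1}
Under Assumptions \ref{A1}--\ref{A5}, the ACG family defined by (\ref{CL}) is $\beta_k$-near optimal, where $\beta_k=\lambda_k(\tilde G)-\tilde G^*\ge0$, and
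\[
\beta_k\to0,\qquad\rho(\lambda_k,p^*)\to0.
\]
Moreover, $z_k\to z^*$ uniformly on bounded intervals, and $\mu_k(z_k(t))\to\mu^*(t)$ for almost all $t$.
\end{Theorem}

The proof is in Section \ref{S5}.

\begin{Remark}\label{R1}
Assumptions \ref{A1}--\ref{A5} restate Assumptions 5.1, 5.3 and 5.5--5.7 of \cite{GMR}. There too, the constants and the convergence rates of finite time averages are used as independent of $(N,M)$. The only item not listed there is Assumption \ref{A5}(iii), which follows from \ref{A5}(i), with a larger $L$, whenever $f$ is Lipschitz in $u$. It is used in \cite{GMR}, where it supplies the constant $L_1$ in the proof of Lemma 5.9. Example \ref{E1} shows that the theorem is false without it.
\end{Remark}

\section{Asymptotically near optimal controls of the SP problem}\label{S4}

\begin{Assumption}\label{A6}
The function $f=f(u,y)$ does not depend on $z$, so that $W(z)=W$. There are symmetric positive definite matrices $A_1,A_2$ such that
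\begin{align*}
(f(u,y_1)-f(u,y_2))^TA_1(y_1-y_2)&\le-\|y_1-y_2\|^2,\\
(\tilde g(\mu,z_1)-\tilde g(\mu,z_2))^TA_2(z_1-z_2)&\le-\|z_1-z_2\|^2
\end{align*}
for all $u\in U$, $\mu\in W$, $y_1,y_2\in\R^m$ and $z_1,z_2\in\R^n$.
\end{Assumption}

Fix $k$. Let $(u_z(\cdot),y_z(\cdot))$ be the ACG family of Assumption \ref{A3}, and let $(\mu(\cdot),z(\cdot))$ be its averaged pair. Choose $\Delta=\Delta(\epsilon)>0$ with $\Delta\to0$ and $\Delta/\epsilon\to\infty$ as $\epsilon\to0$. Put $t_l=l\Delta$ and
\[
u_\epsilon(t)=u_{z(t_l)}\Big(\frac{t-t_l}{\epsilon}\Big),\qquad t\in I_l=[t_l,t_{l+1}),\quad l=0,1,\dots
\]
Let $(y_\epsilon,z_\epsilon)$ be the corresponding solution of (\ref{SP}), with $y_\epsilon(0)\in Y$ and $z_\epsilon(0)=z(0)$.

\begin{Definition}
A continuous function $h(u,y,z)$ is \emph{regular} if there are an exceptional set $E\subset(0,\infty)$ with at most $cT$ points in each $(0,T)$, a modulus of continuity $\nu$, and numbers $r_\delta>0$ ($\delta>0$) such that
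\[
|\tilde h(\mu(t'),w)-\tilde h(\mu(t),w)|\le\nu(|t'-t|)
\]
whenever $w\in Z$, $\dist(t,E)\ge\delta$ and $|t'-t|<r_\delta$.
\end{Definition}

The piecewise continuity hypothesis of \cite[Theorem 6.3]{GMR} is the regularity of $g$ and $G$.

\begin{Theorem}[{\cite[Theorem 6.3]{GMR}}]\label{T2}
Let Assumptions \ref{A1}--\ref{A5} and \ref{A6} hold, let $g$ and $G$ be regular, and let the triplets $(u_\epsilon,y_\epsilon,z_\epsilon)$ be admissible. Then $u_\epsilon$ is asymptotically $\beta_k$-near optimal:
\begin{equation}\label{near}
\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac1T\int_0^TG(u_\epsilon,y_\epsilon,z_\epsilon)\,dt=\tilde G^*+\beta_k\le\liminf_{\epsilon\to0}V^*(\epsilon)+\beta_k.
\end{equation}
In addition:

\textup{(a)} If the number of exceptional points of $g$ in intervals of unit length is bounded, then $\sup_{t\ge0}\|z_\epsilon(t)-z(t)\|\to0$ as $\epsilon\to0$.

\textup{(b)} If all Lipschitz functions are regular and the triplets generate measures $\gamma_\epsilon$, then $\gamma_\epsilon\to\Phi(\lambda_k)$ as $\epsilon\to0$. Here $\Phi(\lambda_k)\in\PP(U\times Y\times Z)$ is defined by $\Phi(\lambda_k)(h)=\lambda_k(\tilde h)$.
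\end{Theorem}

The proof is in Section \ref{S6}.

\begin{Remark}\label{R2}
The regularity provisos in (a) and (b) are not displayed in \cite{GMR}, but Section 8 of that paper relies on them. It uses an estimate that is uniform in the position of a time window, and at the end it replaces $G$ by an arbitrary Lipschitz function. Example \ref{E2} shows that both conclusions can fail without these provisos. Neither is needed for (\ref{near}). The Lipschitz continuity of $G$ assumed during that proof is not needed here.
\end{Remark}

\section{Proof of Theorem \ref{T1}}\label{S5}

In (\ref{dual2}), replace the minimum over points by the minimum over $\mu\in\PP(U\times Y)$ and apply the minimax theorem. The supremum over $\eta$ is infinite unless $\mu\in W_M(z)$. So the value of (\ref{dual2}) is the minimum of $\tilde G+\nabla\zeta_k^T\tilde g$ over $W_M(z)$, and (\ref{dual1}) gives
\begin{equation}\label{H}
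H_k\ge\tilde G_k\quad\text{on }U\times Y\times Z.
\end{equation}

\begin{Lemma}\label{L1}
Let $p^*$ be the unique solution of (\ref{LP}). Then $\tilde G_k\to\tilde G^*$. Further, let $(\bar\mu,\bar z)\in\supp p^*$ and $(\bar u,\bar y)\in\supp\bar\mu$, and let $O$ be a neighbourhood of $(\bar u,\bar y,\bar z)$. For all large $N$ and $M$, equality holds in (\ref{H}) at some point of $O$.
\end{Lemma}

\begin{proof}
Let $p_k$ be any solution of (\ref{LPk}). The sets $F_M$ are compact and decrease to $F$, so every limit point of $p_k$ as $\min\{N,M\}\to\infty$ is carried by $F$. Such a limit point satisfies the constraint for each $\psi_i$, hence is feasible in (\ref{LP}), and its cost is at most $\tilde G^*$. It therefore equals $p^*$. Thus $p_k$ converges to $p^*$, and $\tilde G_k=p_k(\tilde G)$ converges to $\tilde G^*$.

Take a continuous $h\ge0$ that vanishes outside $O$ and is positive at $(\bar u,\bar y,\bar z)$. The two support conditions give first $\tilde h(\bar\mu,\bar z)>0$ and then $p^*(\tilde h)>0$. Hence $p_k(\tilde h)>0$ for large $N$ and $M$.

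On $F_M$ we have $\tilde H_k=\tilde G+\nabla\zeta_k^T\tilde g$, so $p_k(\tilde H_k)=\tilde G_k$. By (\ref{H}), $\tilde H_k=\tilde G_k$ holds $p_k$-almost everywhere, and hence at some $(\mu,z)$ with $\tilde h(\mu,z)>0$. By (\ref{H}) again, $H_k(\cdot,\cdot,z)=\tilde G_k$ holds $\mu$-almost everywhere, and hence at some $(u,y)$ with $h(u,y,z)>0$.
\end{proof}

\begin{Lemma}\label{L2}
Let $A$ be a compact metric space, let $X\subset\R^q$ be compact, and let $b:A\times X\to\R^q$ be continuous. Consider a control-state pair $(a_*(\cdot),x_*(\cdot))$ of the system $x'=b(a,x)$, and pairs $(a_k(x_k(\cdot)),x_k(\cdot))$ of the same system given by feedbacks $a_k:X\to A$. Let all these pairs stay in $A\times X$ and have the same initial state. Let them generate $\pi_*$ and $\pi_k$, uniformly in $k$. Suppose that, for some sets $B_s\ni x_*(s)$:

\textup{(i)} $a_k(x_*(s))\to a_*(s)$ for almost all $s$;

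\textup{(ii)} for almost all $s$, the maps $a_k$ are equicontinuous on $B_s$, and the maps $x\mapsto b(a_k(x),x)$ are $L$-Lipschitz on $B_s$;

\textup{(iii)} $\meas\{s\le S:x_k(s)\notin B_s\}\to0$ for every $S$.

\noindent Then $\pi_k\to\pi_*$. Also, $x_k\to x_*$ uniformly on bounded intervals, and $a_k(x_k(s))\to a_*(s)$ for almost all $s$.
\end{Lemma}

\begin{proof}
The curves $x_k$ and $x_*$ have a common Lipschitz constant, so $D(s)=\Lim\|x_k(s)-x_*(s)\|$ is continuous. Let $J_k=\{s:x_k(s)\in B_s\}$. By (ii), almost everywhere,
\[
1_{J_k}\|x_k'-x_*'\|\le L\|x_k-x_*\|+\|b(a_k(x_*),x_*)-b(a_*,x_*)\|,
\]
and the last term tends to zero by (i). Now (iii) and Fatou's lemma give
\[
D(S)\le\Lim\int_0^S1_{J_k}\|x_k'-x_*'\|\,ds\le L\int_0^SD(s)\,ds.
\]
By Gronwall's inequality, $D=0$. The common Lipschitz constant makes the convergence uniform on bounded intervals. From (i) and equicontinuity we obtain $1_{J_k}(s)\dist(a_k(x_k(s)),a_*(s))\to0$ for almost all $s$. The sets $B_s$ are understood to be neighbourhoods of $x_*(s)$ in $X$, as the balls of Section \ref{S3} are. Hence $1_{J_k}(s)\to1$, and $a_k(x_k(s))\to a_*(s)$.

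Let $h\in C(A\times X)$. By Fatou's lemma, the average of $h$ over $[0,S]$ along the $k$th pair tends to its average along $(a_*,x_*)$, for each fixed $S$. For large $S$, these averages are within any prescribed $\alpha>0$ of $\pi_k(h)$ and $\pi_*(h)$, for all $k$ at once. Thus $\Lim|\pi_k(h)-\pi_*(h)|\le2\alpha$ for every $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For almost all $t$ and almost all $\tau$, Assumptions \ref{A1} and \ref{A2} allow us to apply Lemma \ref{L1} at
\[
(\bar u,\bar y,\bar z)=(u_t^*(\tau),y_t^*(\tau),z^*(t)).
\]
Given a small $r>0$, it yields for large $N$ and $M$ a point $(u,y,z)\in U\times B_{t,\tau}\times Q_t$ with
\[
H_k(u,y,z)=\tilde G_k,\qquad d(u,\bar u)+\|y-\bar y\|+\|z-\bar z\|<r.
\]
By (\ref{H}), $u$ minimizes $H_k(\cdot,y,z)$. Assumption \ref{A5}(i) then gives $u=u_k(y,z)$ and $d(u_k(\bar y,\bar z),\bar u)\le(1+L)r$. Therefore
\begin{equation}\label{c1}
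u_k(y_t^*(\tau),z^*(t))\to u_t^*(\tau).
\end{equation}

Apply Lemma \ref{L2} to the associated system at $z=z^*(t)$, with feedbacks $u_k(\cdot,z^*(t))$ and balls $B_{t,\tau}$. Hypothesis (i) is (\ref{c1}), and the other hypotheses are Assumptions \ref{A2}, \ref{A3}(i) and \ref{A5}. We obtain
\begin{equation}\label{c2}
\mu_k(z^*(t))\to\mu^*(t)\quad\text{for almost all }t.
\end{equation}

The measure generated by $(\mu^*,z^*)$ is feasible in (\ref{LP}) and has cost $\tilde V^*=\tilde G^*$, so it is $p^*$. Apply Lemma \ref{L2} to the averaged system, with $A=\PP(U\times Y)$, feedbacks $\mu_k$ and balls $Q_t$. Hypothesis (i) is (\ref{c2}), and the other hypotheses are Assumptions \ref{A3}(ii) and \ref{A4}. We obtain $\lambda_k\to p^*$ and the asserted convergence of the averaged pairs.

Finally, $\lambda_k(\tilde G)=\tilde V^*+\beta_k$, and $\beta_k=\lambda_k(\tilde G)-p^*(\tilde G)\to0$. Since $\lambda_k$ is feasible in (\ref{LP}), $\beta_k\ge0$.
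\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S6}

\emph{Step 1: the lower bound.} Let $\alpha>0$. By Lemma \ref{L1} there is an index $k'$ with $\tilde G_{k'}>\tilde G^*-\alpha$. By (\ref{H}) and uniform continuity, each $w\in Z$ has a neighbourhood for whose points $z\in Z$
\[
G+\nabla\zeta_{k'}^Tg+\nabla\eta_{k',w}^Tf\ge\tilde G^*-\alpha\quad\text{on }U\times Y.
\]
Cover $Z$ by the neighbourhoods of finitely many points $w_i$, take a subordinate smooth partition of unity $\chi_i$, and put $\eta(y,z)=\sum_i\chi_i(z)\eta_{k',w_i}(y)$. Along any admissible triplet,
\[
G+\frac d{dt}\big[\zeta_{k'}(z)+\epsilon\eta(y,z)\big]\ge\tilde G^*-\alpha-\epsilon\max|\nabla_z\eta^Tg|.
\]
Average in time, and let $\epsilon\to0$ and then $\alpha\to0$. This gives $\liminf_{\epsilon\to0}V^*(\epsilon)\ge\tilde G^*$, the inequality in (\ref{near}).

\medskip
\emph{Step 2: one interval.} From now on, $C$ denotes constants independent of $\epsilon$ and $l$, and $o(1)$ tends to zero with $\epsilon$ uniformly in $l$. Let $h$ be regular, and use common $E$, $\nu$ and $r_\delta$ for $h$ and $g$. Choose $\delta=\delta(\epsilon)\to0$ so slowly that $\Delta\le\min\{\delta,r_\delta\}$ for small $\epsilon$. Put $b_l=1$ if $\dist(t_l,E)<\delta$, and $b_l=0$ otherwise. Each point of $E$ accounts for at most $3\delta/\Delta$ indices with $b_l=1$, so
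\begin{equation}\label{bad}
\limsup_{j\to\infty}\frac1j\sum_{l<j}b_l\le3c\delta.
\end{equation}

On $[0,\Delta/\epsilon)$, the curves $y_\epsilon(t_l+\epsilon\tau)$ and $y_{z(t_l)}(\tau)$ solve the associated system with the same control. By the first inequality of Assumption \ref{A6}, their distance is at most $Ce^{-\tau/\|A_1\|}$. Since $\Delta/\epsilon\to\infty$, Assumption \ref{A3}(i) gives
\[
\frac1\Delta\int_{I_l}h(u_\epsilon,y_\epsilon,w)\,dt=\tilde h(\mu(t_l),w)+o(1).
\]
This holds for each $w\in Z$, and uniformly in $w$ because $Z$ is compact and $h$ is uniformly continuous. Take $w=z_\epsilon(t_l)$. On $I_l$, the state $z_\epsilon$ moves by at most $C\Delta$. If $b_l=0$, replacing $\mu(t_l)$ by $\mu(t)$ costs at most $\nu(\Delta)$. Hence
\begin{equation}\label{cell}
\Big|\int_{I_l}\big[h(u_\epsilon,y_\epsilon,z_\epsilon)-\tilde h(\mu,z_\epsilon)\big]\,dt\Big|\le\Delta\,(o(1)+Cb_l).
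\end{equation}
The same estimate holds for $g$.

\medskip
\emph{Step 3: the Lyapunov inequality.} Put $\xi=z_\epsilon-z$, $\Lambda=\xi^TA_2\xi$ and $a=2/\|A_2\|$. By the second inequality of Assumption \ref{A6},
\[
\Lambda'\le-a\Lambda+2\xi^TA_2\big[g(u_\epsilon,y_\epsilon,z_\epsilon)-\tilde g(\mu,z_\epsilon)\big].
\]
The functions $\xi$ and $\Lambda$ are bounded and Lipschitz, uniformly in $\epsilon$. Integrate over $I_l$, freezing both at $t_l$ on the right-hand side at a cost $C\Delta^2$. By (\ref{cell}) for $g$,
\begin{equation}\label{Lyap}
\Lambda(t_{l+1})\le(1-a\Delta)\Lambda(t_l)+\Delta\,(o(1)+Cb_l),\qquad\Lambda(0)=0.
\end{equation}

Summing (\ref{Lyap}) gives $a\sum_{l<j}\Lambda(t_l)\le\sum_{l<j}(o(1)+Cb_l)$. So, by (\ref{bad}), the upper long run average of $\|\xi\|^2$ is $o(1)$. For each $\alpha>0$, uniform continuity provides $C_\alpha$ such that
\[
|\tilde h(\mu,z_\epsilon)-\tilde h(\mu,z)|\le\alpha+C_\alpha\|\xi\|^2.
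\]
Combine these two facts with (\ref{cell}) and (\ref{bad}). Since $(\mu,z)$ generates $\lambda_k$, we get
\[
\lim_{\epsilon\to0}\limsup_{T\to\infty}\Big|\frac1T\int_0^Th(u_\epsilon,y_\epsilon,z_\epsilon)\,dt-\lambda_k(\tilde h)\Big|=0.
\]
Taking $h=G$ completes the proof of (\ref{near}). Taking all Lipschitz $h$ proves (b).

For (a), let $E$ be the exceptional set of $g$. The sum of $\Delta b_l$ over the points $t_l$ in any unit interval is then at most $C\delta$. Iterate (\ref{Lyap}) and group the terms by the integer part of $t_{j-1}-t_l$. Uniformly in $j$,
\[
\Lambda(t_j)\le\Delta\sum_{l<j}(1-a\Delta)^{j-1-l}(o(1)+Cb_l)\le o(1)+C\delta\sum_{i\ge0}e^{-ai}=o(1).
\]
As $\Lambda$ varies by at most $C\Delta$ on each $I_j$, this proves (a). \qed

\appendix
\section{Two examples concerning the assumptions}

\begin{Example}[Assumption \ref{A5}(iii) cannot be omitted]\label{E1}
Let $Z=\{0\}$, $g=0$, $U=[0,1]$ and $Y=\{(\cos\theta,\sin\theta,r):0\le r\le1\}$. Put $e_J(\theta)=\sum_{j\ge J}100^{-j}\cos3^j\theta$ and
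\[
f=(2-u)\big(-y_2,\ y_1,\ \sqrt u\,\min\{1,2-2y_3\}\big),\qquad G=(2-u)e_1(\theta)+\tfrac12(u-r)^2+r.
\]
Since $\theta'=2-u$, the first term of $G$ is a total derivative and integrates to zero on $W$. Hence $\tilde G^*=0$, attained only by the rotation with $u=r=0$. Assumptions \ref{A1} and \ref{A2} hold.

Let the $\phi_i$ be a basis of the polynomials without constant term, ordered by degree, with $\mathrm{Im}(y_1+\mathrm iy_2)^s$ first in each degree $s$. Let $J$ be least with $3^J>\deg\phi_M$, and put $\delta=\sum_{j\ge J}100^{-j}$. For $\zeta_k=0$ and $\eta=-\sum_{1\le j<J}300^{-j}\,\mathrm{Im}(y_1+\mathrm iy_2)^{3^j}$,
\[
G+\nabla\eta^Tf=(2-u)e_J+\tfrac12(u-r)^2+r\ge-2\delta.
\]
Equality holds at the $3^J$ points with $u=r=0$ and $\cos3^J\theta=-1$. The uniform measure on these points integrates trigonometric polynomials of degree less than $3^J$ exactly, so it lies in $W_M$. Thus $\zeta_k$ and $\eta$ solve the dual problems. The feedback $u_k$ is the point of $[0,1]$ nearest to $x=r+e_J(\theta)$. It is unique and Lipschitz on $Y$, uniformly in $k$.

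The closed loop equation is $dr/d\theta=\sqrt{u_k}\min\{1,2-2r\}$. Its solutions could branch only at $x=0$, near which $dx/d\theta=e_J'+\sqrt{x_+}$. The bound $|\sin3^is|\le3^i|\sin s|$ shows that $e_J'$ has the sign of $-\sin3^J\theta$. At $x=0$ we have $e_J\le0$, so there are two cases. If $e_J'<0$, then $x$ becomes negative and $r$ stays constant. Otherwise $e_J'>0$ immediately to the right, and $v=\sqrt x>0$ solves $2v'=1+e_J'/v$, whose right-hand side decreases in $v$. In both cases the forward solution is unique.

On an arc where $\cos3^J\theta\ge\frac12$, we have $u_k\ge100^{-J}/4$. Such a maximal arc has length at least $2\cdot3^{-J}$, so after one revolution $r\ge30^{-J}\ge2\delta$. From then on $u_k\ge r/2$. Therefore $r\to1$, uniformly in $k$ and in the initial state. Since $1\le\theta'\le2$, the measure $\mu_k$ of the periodic orbit on $r=1$ is generated uniformly from every initial state. With $B_{t,\tau}=Y$, all assumptions of Theorem \ref{T1} hold except \ref{A5}(iii). Yet $\beta_k\ge1$ for every $k$.
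\end{Example}

\begin{Example}[The provisos in Theorem \ref{T2}(a),(b) cannot be omitted]\label{E2}
Let $Y=\{0\}$, $f=-y$, $Z=[0,1]$, $U=\{0,1,2,3\}$ and $g=\min\{u,1\}-z$. Let $G=2z-u$ for $u\le1$ and $G=\frac12$ for $u\ge2$. Take monomials as test functions, starting with $\psi_1=z^2$ and $\psi_2=z$, and let $\Delta(\epsilon)$ be rational.

For $N\ge2$, the function $\zeta_k=3z/2$ solves the dual problem and gives the feedback $u=0$. It also shows that $u=z=0$ is the unique optimum. For $N=1$, the Dirac measure at $u=1$, $z=0$ is feasible with cost $\min G$, so $\zeta_k=0$ is a dual solution. The feedback is then $1$ for $z\le3/4$, and either $2$ or $3$ for $z>3/4$. Since $z(t)=1-e^{-t}$ is injective, we may select the value $3$ on any Borel set $P\subset(\ln4,\infty)$ of times. If $P$ has finite measure, Assumptions \ref{A1}--\ref{A5} and \ref{A6} hold, with $Q_t$ of radius $1/2$.

Take $N=1$ and $P=\mathbb Q\cap(\ln4,\infty)$. Then $g$ and $G$ are regular, but $\gamma_\epsilon$ is carried by $u=3$ and $\Phi(\lambda_k)$ by $u=2$. So the conclusion of (b) fails.

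Next add a slow variable $w$ with $w'=1_{\{u=3\}}-w$, take $Z=\{0\le w\le z\le1\}$, and keep $\psi_1,\psi_2$. In each interval $[T_j,T_j+1]$, let $P$ consist of intervals of total length at most $2^{-j}$ around all the multiples of $1/j!$. If $T_j$ grows fast enough, $g$ and $G$ are regular. For each $\epsilon$ and all large $j$, we have $u_\epsilon=3$ on $[T_j+\Delta,T_j+1]$. Thus $w_\epsilon(T_j+1)\ge1-e^{\Delta-1}$, whereas $w(t)\to0$. So the conclusion of (a) fails.
\end{Example}

\end{document}
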